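# A Folk Theorem for Maximum A Posteriori Learning in Demand Competition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two firms with independent local demands compete repeatedly through their inventory levels. Each knows both demand distributions, sees only its own sales, and best responds to the Maximum A Posteriori (MAP) estimate of its opponent's inventory. Which beliefs can such firms hold in the long run? We prove that, up to a small perturbation of demand, they can hold any. Take any demand densities, any pair of values in the support of the uniform priors, and any $\epsilon>0$. There are smooth positive densities, within $\epsilon$ in $L^1$ and known to both firms, under which the estimates stay within $\epsilon$ of those values at all late stages with probability at least $1-\epsilon$. Myopic learners can thus earn more than their Nash profits forever, and in an example almost the monopoly profit. In contrast, if the densities are smooth and positive and the priors cover the equilibrium, firms that record only whether they sold out converge to it almost surely.

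## I. INTRODUCTION

Suppose two players stock a product at every stage, and part of the demand that one of them fails to meet goes to the other. Neither sees the opponent's inventory. Each treats it as an unknown constant, updates a belief about it from its own sales, and best responds to the most probable value. This is the learning process of Rakhshan [1].

Such players seem unlikely to go far wrong. They know the demand distributions exactly, and the equilibrium is unique. Their estimates are also consistent against any opponent whose orders converge within the support of the prior. We ask how wrong their beliefs can nevertheless remain, and whether the errors can pay.

Theorem 1 shows that every market is close in $L^1$ to one in which the players, with high probability, stay forever near any prescribed pair of beliefs. Each player's order keeps moving by a tiny amount, and this movement sustains a large error in the opponent's estimate. Corollary 1 turns this into collusive profits without threats or foresight. Theorem 2 shows that the effect disappears when the players discard their sales figures and keep only the sell-out indicator. Our perturbations have very fine structure, and we make no claim about typical markets.

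The one-stage game is studied in [2], [3], and other learning rules for it in [4], [5]. Convergence of MAP learning to the Nash equilibrium is asserted in [1], and Theorem 1 shows that this fails in general. The proof of Proposition 2 in [1] compares a fixed parameter with the opponent's sequence of actions, but that sequence is not itself a candidate for the estimate.

The closest earlier results rely on a wrong model of the environment. Sellers who omit their competitor from the demand model can reach a continuum of outcomes [6], [7]. A slightly misperceived type distribution can drive social learning to an arbitrary state [8]. Here the opponent is modeled and all distributions are perceived correctly.

Our switching mechanism follows Nyarko's cycles [9]; see [10] for the general single-agent theory. Making a likelihood overfit is an old idea [11], which we use only to start the process. Theorem 2 adapts arguments from [12]–[14].

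### A. Notation

Throughout, $j$ denotes the opponent of player $P_i$, and $(\cdot)^+=\max(\cdot,0)$.

- $d_i\ge0$ is $P_i$'s local demand, with density $f_i$. Demands are independent across players and stages.
- $r_i>c_i>0$ and $h_i>0$ are the unit price, ordering cost and holding cost, and $q_i=(r_i-c_i)/(r_i+h_i)$.
- $\alpha_i\in(0,1]$ is the share of $P_j$'s unmet demand that goes to $P_i$, and $\alpha=\min(\alpha_1,\alpha_2)$.
- $\bar d_i(\theta)=d_i+\alpha_i(d_j-\theta)^+$ is $P_i$'s total demand when $P_j$ orders $\theta$.
- $F_i(\cdot|\theta)$ is its distribution function, and $g_i(s|\theta)=E f_i\big(s-\alpha_i(d_j-\theta)^+\big)$ is its density.

A *market* is a pair $(f_1,f_2)$. It is *regular* if both densities are $C^\infty$ and strictly positive on $[0,\infty)$.

### B. One-Stage Game

With orders $y_i,y_j\ge0$, the expected profit of $P_i$ is
$$G_i(y_i,y_j)=(r_i+h_i)\big[q_iy_i-E(y_i-\bar d_i(y_j))^+\big].$$
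In a regular market, $F_i(y|\theta)$ is continuous and, for $y>0$, strictly increasing in both arguments. The best response $BR_i(\theta)$ solves $F_i(y|\theta)=q_i$, so it is positive, continuous and strictly decreasing. Moreover,
$$|BR_i(\theta)-BR_i(\theta')|<|\theta-\theta'|\qquad(\theta\ne\theta').\tag{1}$$
To see this, let $\theta'=\theta+\Delta$ with $\Delta>0$, and let $y=BR_i(\theta')$. The event $\{\bar d_i(\theta)\le y+\Delta\}$ contains $\{\bar d_i(\theta')\le y\}$. It also contains the disjoint event $\{y<d_i<y+\Delta/2,\ d_j<\theta+\Delta/2\}$, which has positive probability. This proves (1), and so there is a unique Nash equilibrium $(y_1^*,y_2^*)$.

### C. Repeated Games

$P_i$ starts with the uniform prior on $[0,a_j]$, where $a_j>0$. Stage $n$ has three steps.

1. $P_i$ picks a maximizer $\hat y_j^n$ of $\prod_{m<n}\lambda_i^m(\theta)$ over $[0,a_j]$ and orders $y_i^n=BR_i(\hat y_j^n)$. Ties may be broken by any rule based on the past.
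2. Demands occur, and $P_i$ observes $s_i^n=\min(y_i^n,\bar d_i(y_j^n))$.
3. $P_i$ records the likelihood
$$\lambda_i^n(\theta)=\begin{cases}g_i(s_i^n|\theta),&s_i^n<y_i^n,\\ 1-F_i(y_i^n|\theta),&s_i^n=y_i^n.\end{cases}$$

Likelihoods and best responses always use the true densities of the market being played.

**Example 1.** Take a symmetric version of the example in [1], with uniform demands on $[0,1]$, $r_i=4$, $h_i=0.6$, $c_i=2$ and $\alpha_i=a_i=1$. Then $q_i=q=10/23$, and $F_i(y|\theta)=y-(1-\theta)^2/2$ for $0\le1-\theta\le y\le1$. In the symmetric equilibrium each player orders $2-7/\sqrt{23}\approx0.540$, and joint profit is about $1.194$.

Total sales equal $\min(y_1+y_2,d_1+d_2)$. A monopolist would therefore order $\sqrt{q/2}\approx0.466$ at each store and earn about $1.243$. That order is the best response to a belief $t\approx0.749$. By Theorem 1, there are arbitrarily close regular markets in which, with probability arbitrarily near one, MAP learners eventually come arbitrarily close to the monopoly profit and stay there.

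## II. PERTURBED DEMAND MODEL

Fix a market, target beliefs $t_j\in[0,a_j]$, and $\epsilon>0$. By approximation we may assume that $0<t_j<a_j$ and that the market is regular, with $f_j$ and $f_j'$ bounded.

Choose $0<\underline y<\overline y$ with
$$\Pr(d_i\le\underline y)<q_i<\Pr(d_1+d_2\le\overline y),\qquad i=1,2.$$
In all sufficiently close markets, every best response lies in $(\underline y,\overline y)$. Put $\pi=\min_j\Pr(d_j\le\underline y)>0$.

The plan is to make $P_i$ switch between two estimates $\theta_j^L,\theta_j^H$ near $t_j$, which induce a low order $b_i^L$ and a high order $b_i^H$. We add narrow spikes to the densities, so that each of the opponent's two orders produces recognizable sales figures. Only $\theta_j^L$ and $\theta_j^H$ will explain the figures from both orders. We also add fine periodic "combs," which hold the estimates near the targets until the spikes take over.

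Constants are chosen in this order:

1. a small absolute constant $\eta\in(0,1/2)$;
2. a small $p<\eta\pi/100$;
3. the positions of the spikes, and then a radius $\rho$;
4. integers $n_0$ and $N$;
5. a small width $\delta$.

Put
$$\nu=1/\log(1/\delta),\qquad \phi=\delta^\eta,\qquad \lg x=\frac{\log x}{\log(1/\delta)}.$$
The letter $C$ denotes constants independent of $\delta$, the stage and $\theta$. The symbol $o(1)$ refers to $\delta\to0$ and is uniform in the stage and $\theta$. Constants in $O(\cdot)$ are absolute.

### A. Spikes

For each $j$ we choose eight positive numbers
$$B_j=(\theta_j^L,\theta_j^H,b_j^L,b_j^H,o_j,x_j,x_j',e_j).$$
The four elements of $\mathcal A_j=\{x_j-b_j^l,\ x_j'-b_j^l:\ l=L,H\}$ are called *anchors*. The set $Z_j$ of spike sites for $d_j$, with masses $m(z)$, is as follows.

| Kind | Sites | Mass of each |
|---|---|---|
| main | $o_j,\ x_j,\ x_j'$ | $p$ |
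| main | $b_j^L+e_j,\ b_j^H+e_j$ | $p/8$ |
| pin | $b_j^L,\ b_j^H$ | $p^3$ |
| decoy | $\theta_j^H+\zeta$ for $\zeta\in\mathcal A_j$, and $\theta_j^L+e_j$ | $\nu$ |
| decoy | $\theta_j^L+\zeta$ for $\zeta\in\mathcal A_j$ | $\delta^{1/32}$ |

Main spikes generate the recognizable sales, pins fix the orders, and decoys supply false explanations.

Let $\mu_j$ be the law with mass $p$ at $0$, the listed masses at the main sites and pins, and the remaining mass distributed as $f_j$. The first proposition says that the sites can be placed as the plan requires. All propositions are proved in the Appendix.

**Proposition 1.** For every small enough $p$, one can choose $B_1,B_2$ so that, for both players and $k\in\{L,H\}$:

- **(C1)** $0<\theta_j^k<a_j$, $\ |\theta_j^k-t_j|<\epsilon$, and $b_j^L<b_j^H<\min(x_j,x_j',b_j^L+e_j)$.
- **(C2)** $o_i+\alpha_i\max\mathcal A_j<\min(Z_i\setminus\{o_i\})$.
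- **(C3)** $b_i^L<o_i+\alpha_ie_j<b_i^H$.
- **(C4)** Under $\mu_1\times\mu_2$, $\ \Pr(\bar d_i(\theta_j^k)<b_i^k)<q_i<\Pr(\bar d_i(\theta_j^k)\le b_i^k)$.
- **(C5)** The sixteen numbers are linearly independent over the field $\mathbb Q(\alpha_1,\alpha_2)$.

When $P_j$ orders $b_j^L$ or $b_j^H$, each main site other than $o_j$ exceeds the order by an element of
$$\mathcal E_j=\mathcal A_j\cup\{e_j,\ e_j\pm(b_j^H-b_j^L)\}.$$
For $\zeta\in\mathcal E_j$, the values of $\theta$ that explain the sale $o_i+\alpha_i\zeta$ by a pair of sites form the finite set
$$D_j(\zeta)=\{z'-\zeta+(z-o_i)/\alpha_i:\ z\in Z_i,\ z'\in Z_j,\ z<o_i+\alpha_i\zeta\}.$$
The next proposition rules out accidental explanations.

**Proposition 2.** Let $\zeta\in\mathcal E_j$.

(a) $o_i+\alpha_i\zeta\notin Z_i$.

(b) The point $\theta_j^k$ can arise in $D_j(\zeta)$ only from $z=o_i$ and $z'=\theta_j^k+\zeta$. It does so exactly when $\zeta\in\mathcal A_j$ or $(k,\zeta)=(L,e_j)$.

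(c) $\bigcap_{\zeta\in\mathcal A_j}D_j(\zeta)=\{\theta_j^L,\theta_j^H\}$.

Put $I_j^k=[\theta_j^k-\rho,\theta_j^k+\rho]$ and $I_j=I_j^L\cup I_j^H$. Take $\rho<\underline y$ so small that:

- $I_j\subset(\rho,a_j)\cap(t_j-\epsilon,t_j+\epsilon)$;
- no point of any $D_j(\zeta)$, other than $\theta_j^k$ itself, is within $2\rho$ of $\theta_j^k$.

### B. Combs and the Perturbed Densities

Let $\psi$ be a smooth probability density that is positive exactly on $(-1,1)$. Define the spike $\psi_z$ by rescaling $\psi$ to $[z-\delta,z+\delta]$ for main sites and pins, and to $[z-10\delta/\alpha,z+10\delta/\alpha]$ for decoys. Let $u$ be a smooth density supported in $(0,\alpha\rho/2)$.

The function $K(t)=\phi^{-1}\sum_{l\in\mathbb Z}\psi((t-l)/\phi)$ has period one and mean one. Put $\tau_m=\delta(\phi/4)^m$. Choose $\beta_1,\beta_2\in[1,2]$ so that both numbers $\xi=\beta_i/(\alpha_i\beta_j)$ satisfy
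$$\inf_{l\ge1}\ l^2\operatorname{dist}(l\xi,\mathbb Z)>0.\tag{2}$$
Almost every choice works, by the Borel–Cantelli lemma.

Let $\chi$ and $\chi_j$ be smooth, compactly supported functions with values in $[0,1]$. We require $\chi=1$ on $[0,\overline y]$. We require $\chi_j=1$ near $\theta_j^L$ and $\theta_j^H$, and $\chi_j=0$ at distance $\rho/2$ or more from both. For $t\ge0$ define the comb
$$\gamma_j(t)=\nu\sum_{m=1}^N\left[\chi(t)K\Big(\frac{t}{\beta_j\tau_m}\Big)+\chi_j(t)K\Big(\frac{\alpha_it}{\beta_i\tau_m}\Big)\right]$$
and the perturbed density
$$\tilde f_j=w_jf_j+pu+\sum_{z\in Z_j}m(z)\psi_z+\gamma_j,\tag{3}$$
where $w_j$ makes the total mass one. From the definitions, for every interval $J$ of length $\delta$,
$$\gamma_j\le C/\phi,\qquad \int_J\gamma_j\le C\nu\delta,\qquad |\gamma_j'|\le C\delta^{-2-\eta N},\qquad \tilde f_j\le C/\delta.\tag{4}$$
For small $\delta$ the market (3) is regular, $w_j\ge0.9$, and $\|\tilde f_j-f_j\|_1\le10p$. Until the end of the proof of Theorem 1, all quantities refer to this market.

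The pins make the best response almost constant on each interval $I_j^k$.

**Proposition 3.** If $\rho$ is small enough, then for all small $\delta$ we have $|BR_i(\theta)-b_i^k|<\delta$ for every $\theta\in I_j^k$.

## III. PERSISTENCE OF ARBITRARY BELIEFS

Regard each demand as drawn from one component of the mixture (3). Call a stage *rare* if either demand

- comes from a pin, a decoy or the comb;
- is smaller than $\nu$; or
- comes from a main spike at a point where $\psi_z<\nu/\delta$.

A stage is rare with probability at most $4p^3+o(1)$.

Fix $P_i$. A stage that is not rare, and at which $P_i$ does not sell out, is of one of three kinds:

- *bare*, if $d_i$ comes from a main spike and $d_j\le y_j$;
- a *hit*, if both demands come from main spikes and $d_j>y_j$;
- *plain* otherwise.

At a plain stage, either $d_i$ or a positive spillover comes from a bounded density. Hence, given the past, the sales at a plain stage have a sub-probability density bounded by $C$.

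A plain stage is *small* if $d_i$ comes from $u$, $\gamma_i(d_i)=0$, and $d_j$ comes from $f_j$ and is at most $\underline y$. The set $\{\gamma_i\ne0\}$ has measure at most $C\phi$. So a stage is small with probability at least $3\pi p/4$.

Call stage $n$ *pinned* if $n>n_0$, $\hat y_1^n\in I_1$ and $\hat y_2^n\in I_2$. At such a stage $P_i$ is in *state* $k$ if $\hat y_j^n\in I_j^k$. At a pinned hit, (C1), (C2) and Proposition 3 show that $d_i$ comes from the spike at $o_i$ and that
$$|s_i^n-o_i-\alpha_i\zeta|\le3\delta$$
for some $\zeta\in\mathcal E_j$. We call $\zeta$ the *type* of the hit. Define the weights $v^k(\zeta)$ by the following table.

| | $\zeta\in\mathcal A_j$ | $\zeta=e_j$ | other $\zeta$ |
|---|---|---|---|
| $v^H(\zeta)$ | $1$ | $0$ | $0$ |
| $v^L(\zeta)$ | $31/32$ | $1$ | $0$ |

Finally, write $g_i=g^\circ+g^\gamma$, where $g^\gamma(s|\theta)=E\gamma_i(s-\alpha_i(d_j-\theta)^+)$. By (4), at every stage and for every $\theta$,
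$$\lg\lambda_i^n\le1+o(1),\qquad \lg(1+g^\circ)\le1+o(1),\qquad \lg(1+g^\gamma)\le\eta+o(1).\tag{5}$$

Proposition 4 measures the evidence that the spikes provide.

**Proposition 4.**

(a) If $|\theta-\theta_j^k|\le\delta$, then $\lg\lambda_i^n(\theta)$ is at least $-o(1)$ at every stage. It is at least $1-o(1)$ at a bare stage, and at least $v^k(\zeta)-o(1)$ at a pinned hit of type $\zeta$.

(b) At a pinned hit of type $\zeta$, we have $g^\circ(s_i^n|\theta)\le C$ unless $\theta$ is within $C\delta$ of $D_j(\zeta)$. For $\theta\in I_j^k$, we have $\lg(1+g^\circ(s_i^n|\theta))\le v^k(\zeta)+o(1)$.

Proposition 5 says that, near the targets, the combs can be aligned with any $N$ observations. Away from the targets, they cannot be aligned with a small one.

**Proposition 5.**

(a) Let $M\le N$ and $s_1,\dots,s_M\in[\nu,\overline y]$. For each $k$ there is a $\theta$ within $\delta$ of $\theta_j^k$ such that $\lg g_i(s_m|\theta)\ge\eta-o(1)$ for all $m\le M$.

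(b) At a small stage, $g^\gamma(s_i^n|\theta)\le C$ for all $\theta\notin I_j$.

Proposition 6 limits how much any value of $\theta$ can ever gain by such overfitting.

**Proposition 6.** With probability $1-o(1)$, for all $n$ and all $\theta\in[0,a_j]$,
$$\sum_{m\le n,\ \text{plain}}\lg\big(1+g^\circ(s_i^m|\theta)\big)\le3+o(1)\,n,$$
$$\Gamma_n(\theta):=\sum_{m\le n,\ \text{plain or hit}}\lg\big(1+g^\gamma(s_i^m|\theta)\big)\le\eta N+3+o(1)\,n.$$

**Theorem 1.** Let $f_1,f_2$ be any densities on $[0,\infty)$, let $t_j\in[0,a_j]$, and let $\epsilon>0$. There are a regular market with $\|\tilde f_j-f_j\|_1<\epsilon$ and an integer $n_0$ with the following property. Under MAP learning in that market, with probability at least $1-\epsilon$,
$$|\hat y_j^n-t_j|<\epsilon\qquad\text{for }j=1,2\text{ and all }n>n_0,$$
and neither player's orders converge.

*Proof.* We use the market (3) with $p$ small, and show that every stage after $n_0$ is pinned.

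*Step 1: counts.* Consider the number of rare stages and, for each player, the numbers of small stages, of hits, and of pinned hits of each type. These are nineteen counts. By the Azuma–Hoeffding inequality and a union bound, there is an $n_0\ge10/(\eta p^2)$, independent of $N$ and $\delta$, with this property. With probability at least $1-\epsilon/2$, for all $n\ge n_0$, each count up to stage $n$ is within $\eta p^2n$ of the sum of its conditional probabilities. Set
$$N=\lceil n_0/(\eta p^2)\rceil,\qquad R_n=\eta p^2n+n_0.$$
We work on the intersection of this event with the events of Proposition 6 for both players. For small $\delta$ it has probability at least $1-\epsilon$.

For $P_i$, let $M_n$, $S_n$ and $J_n$ count the plain stages, small stages and hits up to $n$. The main spikes of each demand have total mass $13p/4$. Hence, for $n\ge n_0$,
$$\#\{\text{rare stages}\}\le2\eta p^2n,\qquad J_n\le12p^2n,\qquad S_n\ge\pi pn/2.\tag{6}$$

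*Step 2: likelihood bounds.* The estimate $\hat y_j^{n+1}$ maximizes
$$\ell_n(\theta)=\sum_{m\le n}\lg\lambda_i^m(\theta)-\#\{\text{bare stages up to }n\}.$$
Let $V_n^k$ be the sum of $v^k(\zeta)$ over the pinned hits up to $n$. Apply Proposition 5(a) to the first $\min(M_n,N)$ plain stages, and Proposition 4(a) to all other stages. This gives
$$\max_{I_j^k}\ell_n\ge\eta\min(M_n,N)+V_n^k-o(1)\,n.\tag{7}$$

For an upper bound, note that $g_i\le(1+g^\circ)(1+g^\gamma)$ and that a sell-out has likelihood at most one. By (5), (6) and Proposition 6, for $n\ge n_0$ and every $\theta$,
$$\ell_n(\theta)\le\Gamma_n(\theta)+\sum_{\text{hits }m\le n}\lg\big(1+g^\circ(s_i^m|\theta)\big)+3\eta p^2n.\tag{8}$$
By (5), $\Gamma_n\le\eta(M_n+J_n)+o(1)n$. Together with (6) and Proposition 6, this gives
$$\Gamma_n(\theta)\le\eta\min(M_n,N)+O(R_n).\tag{9}$$

We now argue by induction. Let $n\ge n_0$, and suppose stages $n_0+1,\dots,n$ are pinned. We show that stage $n+1$ is pinned.

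*Step 3: each player uses both states about equally often.* Let $T_n^k$ count $P_i$'s pinned stages in state $k$ up to $n$. Hits in the first $n_0$ stages contribute $O(R_n)$ to (8). So (7)–(9) and Proposition 4(b) give
$$\max_{I_j^H}\ell_n-\max_{I_j^L}\ell_n=V_n^H-V_n^L+O(R_n).$$

At a pinned stage, the conditional probabilities of hits are as follows.

- By (C2), each of the two anchors belonging to the opponent's state has probability $p^2-o(1)$. The other two anchors do not occur.
- By (C3), type $e_j$ has probability $p^2/8-o(1)$ when $P_i$ is in state $H$. In state $L$ it is hidden by a sell-out.
- All non-anchor types together have probability at most $p^2/4$.

It follows that
$$V_n^H-V_n^L=\frac{2p^2}{32}(T_n^L+T_n^H)-\frac{p^2}{8}T_n^H+O(R_n)=\frac{p^2}{16}(T_n^L-T_n^H)+O(R_n).$$
The same computation applies at every time $m$ between $n_0$ and $n$. Whenever $m<n$ and $|T_m^L-T_m^H|$ exceeds a suitable absolute multiple of $R_m/p^2$, the state at stage $m+1$ is therefore the one used less often so far. Since $R_m$ is increasing, both players satisfy
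$$|T_n^L-T_n^H|=O(R_n/p^2).\tag{10}$$

*Step 4: no $\theta\notin I_j$ maximizes $\ell_n$.* Suppose first that $M_n\le N$. By Proposition 5(b),
$$\Gamma_n(\theta)\le\eta(M_n-S_n+J_n)+o(1)\,n.$$
Then (5), (6), (8) and $p<\eta\pi/100$ give
$$\ell_n(\theta)\le\eta M_n-\tfrac12\eta\pi pn+30p^2n\le\eta M_n-20p^2n.$$
This is below the bound (7).

Suppose next that $M_n>N$. Then $n>N$, so $R_n\le2\eta p^2n$. The sets $D_j(\zeta)$ are finite and do not depend on $\delta$. By Proposition 2(c), for small $\delta$ there is an anchor $\zeta$ such that $\theta$ is not within $C\delta$ of $D_j(\zeta)$. By Proposition 4(b), each hit of this type contributes only $o(1)$ to the sum in (8).

By (10) for the opponent, there are at least $p^2n/2-O(R_n)$ such hits. The total number of anchor hits is $V_n^H$, and there are at most $p^2n/4+O(R_n)$ other hits. Hence
$$\ell_n(\theta)\le\eta N+V_n^H-\tfrac14p^2n+O(\eta p^2n).$$
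For a small enough absolute constant $\eta$, this is again below (7).

Thus stage $n+1$ is pinned, and the induction is complete. Since $I_j\subset(t_j-\epsilon,t_j+\epsilon)$, the estimates behave as claimed. For small $\eta$, (10) shows that both states recur forever. By Proposition 3, the orders do not converge. ∎

If both players overestimate the opponent's stock, both order less. This can benefit both.

**Corollary 1.** Let a regular market satisfy $y_j^*<a_j$ for $j=1,2$. There is a $\sigma>0$ such that, for every $\epsilon>0$, some regular market within $\epsilon$ in $L^1$ has the following property. With probability at least $1-\epsilon$, at all late stages, each $G_i(y_i^n,y_j^n)$ exceeds $P_i$'s Nash profit in that market by at least $\sigma$.

*Proof.* At the equilibrium, $\partial G_i/\partial y_i=0$ and
$$\partial G_i/\partial y_j=-(r_i+h_i)\alpha_i\Pr\big(d_j>y_j^*,\ \bar d_i(y_j^*)<y_i^*\big)<0.$$
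Lowering both orders by the same small amount therefore raises both profits by at least some $2\sigma>0$. The lowered orders equal $BR_i(t_j)$ for some $t_j\in(y_j^*,a_j)$.

Apply Theorem 1 with these targets and a tolerance tending to zero. Under $L^1$ convergence of the densities, the functions $F_i$ converge uniformly. So best responses and profits converge uniformly on compact sets, and the equilibria converge by uniqueness. ∎

## IV. CONVERGENCE TO THE NASH EQUILIBRIUM

The effect in Theorem 1 needs both the perpetual movement of the orders and the detail in the sales figures.

**Theorem 2.** Consider any regular market.

(a) Almost surely, if $y_j^n$ converges to a point of $[0,a_j]$, then $\hat y_j^n$ converges to the same point. In particular, if $a_j\ge BR_j(0)$ for both $j$, the pair of orders almost surely has no limit other than $(y_1^*,y_2^*)$.

(b) Suppose $y_j^*\le a_j$ for both $j$, and each player records only whether it sold out. That is, $g_i(s_i^n|\theta)$ is replaced by $F_i(y_i^n|\theta)$ in the likelihood. Then orders and estimates converge to the Nash equilibrium almost surely.

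*Proof.* All orders lie in a compact subset of $(0,\infty)$. On the relevant ranges, regularity gives $(s+\theta)/C\le g_i(s|\theta)\le C$ and $|\partial_\theta g_i|\le C$. For either likelihood it follows that
$$|\log\lambda_i^n(\theta)|\le CW_n,\qquad |\log\lambda_i^n(\theta)-\log\lambda_i^n(\theta')|\le CW_n|\theta-\theta'|^{1/3},$$
where $W_n=(s_i^n)^{-1/3}$ has bounded conditional second moment.

Let $\Lambda(\theta;y,z)$ be the expected log-likelihood of $\theta$ when $P_i$ orders $y$ and $P_j$ orders $z$. It is continuous. Apply the martingale strong law to $W_n$, and to $\log\lambda_i^n(\theta)$ on successively finer grids. Almost surely,
$$\sup_{\theta\in[0,a_j]}\Big|\frac1n\sum_{m\le n}\big[\log\lambda_i^m(\theta)-\Lambda(\theta;y_i^m,y_j^m)\big]\Big|\to0.\tag{11}$$

(a) Different values of $\theta$ give different sell-out probabilities. Hence $\Lambda(\theta;y,z)<\Lambda(z;y,z)$ for $\theta\ne z$. By compactness, the gap is uniform in $y$ and in $\theta$ outside any neighborhood of $z$. Continuity and (11) prove the first claim. The second follows because $BR_i$ is continuous.

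(b) Now
$$\Lambda(\theta;y,z)=F_i(y|z)\log F_i(y|\theta)+(1-F_i(y|z))\log(1-F_i(y|\theta)).$$
This is strictly increasing in $\theta$ for $\theta\le z$ and strictly decreasing for $\theta\ge z$.

Let $\Delta=\max_j\limsup_n|y_j^n-y_j^*|$ and $\epsilon>0$. Eventually $y_j^n\le\theta':=y_j^*+\Delta+\epsilon$. At each such stage, $\Lambda$ at any $\theta\in[\theta'+\epsilon,a_j]$ is below $\Lambda$ at $\theta'$ by a fixed amount. By (11), these values of $\theta$ are eventually not maximizers. The same argument applies below $y_j^*$, so $\limsup_n|\hat y_j^n-y_j^*|\le\Delta$. Consequently
$$\Delta\le\max_i\ \max_{\theta\ge0,\ |\theta-y_j^*|\le\Delta}|BR_i(\theta)-BR_i(y_j^*)|.$$
By (1), this forces $\Delta=0$. ∎

## V. CONCLUSIONS

Knowing the demand densities to any given accuracy in $L^1$ places no restriction on the long-run beliefs of two MAP learners. Arbitrarily near every market there is a regular one in which, with high probability, they stay close to any chosen beliefs in the support of their priors. These beliefs can make both firms better off than competition does. In every regular market whose equilibrium the priors cover, keeping only the sell-out indicator restores convergence. It remains open how large the persistent errors can be under a given bound on the derivatives of the densities.

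## VI. APPENDIX

### A. Proof of Proposition 1

Start in the unperturbed market. Take $\theta_j^H<\theta_j^L$ close to $t_j$, and put $b_i^k=BR_i(\theta_j^k)$. Take $o_j$ small, $x_j$ and $x_j'$ just above $b_j^H$, and $e_j$ satisfying (C3). As these choices tighten, the anchors tend to zero, while $e_j$ and all sites other than $o_j$ have positive limits. So (C1)–(C3) hold on a nonempty open set of the twelve numbers other than the $b_i^k$.

We can also arrange that
$$\theta_j^k\ne z'\quad\text{and}\quad b_i^k-z\ne\alpha_i(z'-\theta_j^k)\tag{12}$$
for every atom $z$ of $\mu_i$ and every nonzero atom $z'$ of $\mu_j$. Indeed, $z'$ is strictly monotone in one of $o_j,x_j,x_j',\theta_i^L,\theta_i^H$, and none of these affects $z$, $b_i^k$ or $\theta_j^k$. Each equality therefore holds only on a closed nowhere dense set.

Now fix the $b_i^k$ and the atoms, and view the two probabilities in (C4) as functions of the argument $\theta$ of $\bar d_i$. They have three properties.

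- By (12), they are continuous on a neighborhood of $\theta_j^k$ that does not depend on $p$.
- They differ by at least $p^4$, because of the pin at $b_i^k$ and the opponent's atom at $0$.
- As $p\to0$, both tend to $F_i(b_i^k|\theta)$, which increases strictly through $q_i$ at $\theta_j^k$.

For small $p$ we can thus move each $\theta_j^k$ slightly so that $q_i$ is the mean of the two probabilities. Conditions (C1)–(C4) and (12) then hold. They persist under small changes of all sixteen numbers, because no atom of $\mu_i$ other than the pin equals $b_i^k$. Since $\mathbb Q(\alpha_1,\alpha_2)$ is countable, almost every such change satisfies (C5). ∎

### B. Proof of Proposition 2

The elements of $Z_j$ and $\mathcal E_j$ are nonzero integer combinations of $B_j$, and by (C5) we may compare coefficients.

(a) The number $o_i+\alpha_i\zeta$ involves $B_j$, and no element of $Z_i$ does.

(b) The equation $\theta_j^k=z'-\zeta+(z-o_i)/\alpha_i$ splits into $z=o_i$ and $z'=\theta_j^k+\zeta$. The only sites involving $\theta_j^k$ are the listed decoys.

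(c) Let $\theta$ lie in the intersection. By (C2), only $z=o_i$ is available for an anchor. So $\theta+x_j-b_j^l$ and $\theta+x_j'-b_j^l$ belong to $Z_j$ for both $l$. Two sites differ by $x_j'-x_j$ only if they are $x_j,x_j'$ or a corresponding pair of decoys. Therefore
$$\theta-b_j^L,\ \theta-b_j^H\in\{0\}\cup\{\theta_j^k-b_j^l:\ k,l\in\{L,H\}\}.$$
These two numbers differ by $b_j^H-b_j^L$, which forces $\theta=\theta_j^k$ for some $k$. The reverse inclusion follows from (b). ∎

### C. Proof of Proposition 3

Outside an event of probability $o(1)$, a draw from (3) can be obtained from a draw from $\mu_j$. One moves the atom at $0$ by less than $\rho$ and the other atoms by at most $\delta$.

For $\theta\in I_j^k$, compare the events $\{\bar d_i(\theta)\le b_i^k-\delta\}$ and $\{\bar d_i(\theta)\le b_i^k+\delta\}$ with the two events in (C4). By (12), for small $\rho$ and $\delta$ each pair of atoms is counted as before. In particular, the pin at $b_i^k$ with no spillover is counted in the second event and not in the first.

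The terms involving $f_1$ or $f_2$ change by at most $C'\rho+o(1)$, where $C'$ does not depend on $\rho$. Hence (C4) gives $F_i(b_i^k-\delta|\theta)<q_i<F_i(b_i^k+\delta|\theta)$. ∎

### D. Proof of Proposition 4

We use the formula
$$g_i(s|\theta)=\tilde f_i(s)\Pr(d_j\le\theta)+\frac1{\alpha_i}\int_0^s\tilde f_i(t)\,\tilde f_j\Big(\theta+\frac{s-t}{\alpha_i}\Big)dt.\tag{13}$$

(a) A sell-out has likelihood at least $\Pr(d_i>\overline y)\ge1/C$. Otherwise the first term of (13) is at least $1/C$. At a bare stage it is at least $\nu/(C\delta)$.

Consider a pinned hit with $v^k(\zeta)>0$, so that $z'=\theta_j^k+\zeta$ is a decoy. For $|t-o_i|\le\delta$, the argument of $\tilde f_j$ in (13) is within $5\delta/\alpha$ of $z'$. There $\psi_{z'}\ge1/(C\delta)$. So $g_i\ge m(z')/(C\delta)$, and $\lg(m(z')/\delta)=v^k(\zeta)-o(1)$.

(b) The part $w_if_i+pu$ contributes at most $C$ to $g^\circ$. The spike at $z\in Z_i$ contributes at most
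$$C\delta^{-1}\Pr\big(|s-z-\alpha_i(d_j-\theta)^+|\le C\delta\big).$$
By Proposition 2(a), for small $\delta$ this vanishes unless $z<o_i+\alpha_i\zeta$. In that case the event confines $d_j$ to within $C\delta$ of $\theta+\zeta-(z-o_i)/\alpha_i$. By (4), its probability is at most $C\delta$ plus the masses of the sites within $C\delta$ of that point. This proves the first claim.

For $\theta\in I_j^k$, the choice of $\rho$ and Proposition 2(b) leave only the pair $(o_i,\theta_j^k+\zeta)$. This pair is present only when $v^k(\zeta)>0$, and it contributes at most $C+Cm(\theta_j^k+\zeta)/\delta$. ∎

### E. Proof of Proposition 5

(a) Let $|\theta-\theta_j^k|\le\delta$ and $\omega=\beta_i\tau_m$. In (13), keep only $t\in[s_m-\nu,s_m]$, the $m$-th $\chi$ term of $\gamma_i$, and the $m$-th $\chi_j$ term of $\gamma_j$. Both cutoffs equal one there, so
$$g_i(s_m|\theta)\ge\nu^2\int_{s_m-\nu}^{s_m}K\Big(\frac t\omega\Big)K\Big(\frac{s_m+\alpha_i\theta-t}{\omega}\Big)dt.$$
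Suppose that
$$\operatorname{dist}\big((s_m+\alpha_i\theta)/\omega,\ \mathbb Z\big)\le\phi.\tag{14}$$
Since $\psi*\psi\ge1/C$ on $[-1,1]$, each full period contributes at least $\omega/(C\phi)$ to the integral. So $g_i\ge\nu^3/(C\phi)$, which is the required bound.

Condition (14) defines a periodic union of intervals of $\theta$, with period $\beta_i\tau_m/\alpha_i$. Each interval has length $2\phi\beta_i\tau_m/\alpha_i$, which is eight periods of the next level. It therefore contains a whole interval of the next level. The first period is $o(\delta)$, so we can choose nested intervals inside $[\theta_j^k-\delta,\theta_j^k+\delta]$. Any point of the last one satisfies (14) for all $m\le M$.

(b) The function $g^\gamma$ is given by (13) with $\gamma_i$ in place of $\tilde f_i$. Its first term vanishes at a small stage. By (4), the part $\tilde f_j-\gamma_j$ contributes at most $C$ to the integral. Since $s<\alpha\rho/2$ and $\theta\notin I_j$, both $\chi_i$ and $\chi_j$ vanish at the points involved. It remains to bound, uniformly in $y$,
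$$\int_0^{\overline y}K\Big(\frac{t}{\beta_i\tau_m}\Big)K\Big(\frac{y-t}{\alpha_i\beta_j\tau_{m'}}\Big)dt.\tag{15}$$
Call each bump of $K$ a *tooth*.

If $m<m'$, the first factor has at most $C/\tau_m$ teeth, of height at most $C/\phi$ and width at most $C\phi\tau_m$. The second factor has mean one and period at most $C\phi\tau_m$. So each tooth contributes at most $C\tau_m$, and (15) is at most $C$. The case $m>m'$ is symmetric.

If $m=m'$, put $\xi=\beta_i/(\alpha_i\beta_j)$. Tooth $l$ of the first factor meets a tooth of the second only if $l\xi$ lies, modulo one, in a given arc of length $C\phi$. It then contributes at most $C\tau_m/\phi$.

Dirichlet's approximation theorem gives coprime integers $Q,Q'$ with $1\le Q\le\phi^{-2}$ and $|Q\xi-Q'|\le\phi^2$. By (2), $Q\ge1/(C\phi)$. Any $Q$ consecutive multiples of $\xi$ lie within $1/Q$ of distinct points of a shifted grid of spacing $1/Q$. So at most $C\phi Q+3\le C'\phi Q$ of them fall in the arc. Since $Q\le1/\tau_m$, at most $C\phi/\tau_m$ teeth contribute. Again (15) is at most $C$. ∎

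### F. Proof of Proposition 6

Fix $\theta$. For the first sum, let $X_m=1+g^\circ(s_i^m|\theta)$ at plain stages, and put $\kappa=0$. For the second, let $X_m=1+g^\gamma(s_i^m|\theta)$ at plain stages and hits, and put $\kappa=\eta N$. In both cases let $X_m=1$ at all other stages.

The conditional mean of $X_m$ given the past is at most a constant $C_0$. For plain stages this holds because the sales have bounded density and $g_i$ integrates to one. For hits, condition on $d_j$ and on the spike that produced $d_i$. The total demand then has density at most $C/\delta$ on an interval of length $2\delta$. By (4), $g^\gamma$ has integral at most $C\delta$ on that interval.

Thus $C_0^{-n}\prod_{m\le n}X_m$ is a nonnegative supermartingale starting at one. By the maximal inequality, the probability that it ever exceeds $\delta^{-3-\kappa}$ is at most $\delta^{3+\kappa}$. A union bound over a grid in $[0,a_j]$ of spacing $\delta^{2+\kappa}$ gives a failure probability of at most $C\delta$.

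Finally, the relevant part of $\tilde f_i$ has derivative at most $C\delta^{-2-\kappa}$ on $(0,\infty)$ and a jump of at most $C/\phi$ at $0$. Since $\tilde f_j\le C/\delta$, the corresponding function $g^\circ$ or $g^\gamma$ is Lipschitz in $\theta$ with constant $C\delta^{-2-\kappa}$. Moving $\theta$ to the nearest grid point therefore changes each $X_m$ by at most a constant factor. So, outside the failure event, $\prod_{m\le n}X_m\le C^n\delta^{-3-\kappa}$ for all $n$ and $\theta$. Taking $\lg$ proves both bounds. ∎

## REFERENCES

[1] M. Rakhshan, "Maximum a posteriori learning in demand competition games," arXiv:1611.10270, 2016.

[2] M. Parlar, "Game theoretic analysis of the substitutable product inventory problem with random demands," *Naval Research Logistics*, vol. 35, 1988.

[3] S. A. Lippman and K. F. McCardle, "The competitive newsboy," *Operations Research*, vol. 45, 1997.

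[4] A. Zeinalzadeh, A. Alptekinoglu, and G. Arslan, "Learning in infinite-horizon inventory competition with total demand observations," *Proc. American Control Conference*, 2012.

[5] K. Köck, F. R. Pieroth, and M. Bichler, "Deep reinforcement learning finds Bayes–Nash equilibrium in competitive newsvendor problems," *Proc. ICML*, 2026.

[6] W. L. Cooper, T. Homem-de-Mello, and A. J. Kleywegt, "Learning and pricing with models that do not explicitly incorporate competition," *Operations Research*, vol. 63, 2015.

[7] Y. Wu and A. Zeevi, "Oblivious learning and collusive pricing," arXiv:2606.05363, 2026.

[8] M. Frick, R. Iijima, and Y. Ishii, "Misinterpreting others and the fragility of social learning," *Econometrica*, vol. 88, 2020.

[9] Y. Nyarko, "Learning in mis-specified models and the possibility of cycles," *Journal of Economic Theory*, vol. 55, 1991.

[10] I. Esponda, D. Pouzo, and Y. Yamamoto, "Asymptotic behavior of Bayesian learners with misspecified models," *Journal of Economic Theory*, vol. 195, 2021.

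[11] R. R. Bahadur, "Examples of inconsistency of maximum likelihood estimates," *Sankhyā*, vol. 20, 1958.

[12] I. Esponda and D. Pouzo, "Berk–Nash equilibrium: A framework for modeling agents with misspecified models," *Econometrica*, vol. 84, 2016.

[13] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, vol. 58, 1990.

[14] M. Frick, R. Iijima, and Y. Ishii, "Belief convergence under misspecified learning: A martingale approach," *Review of Economic Studies*, vol. 90, 2023.
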